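# The Moment Order of Mixtures of Linear Regressions under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment estimators for a mixture of $k$ linear regressions in $\mathbb R^d$, such as Spectral Experts, assume that the covariates satisfy no algebraic equation of low degree. Binary covariates and polynomial features violate this assumption. In this paper, we prove a lower bound on the number of moments needed to identify almost every mixture, and we show that for every bounded full-rank design and every $k$, one further moment is enough. The bound compares unknowns with equations in each subspace of coefficients. Examples show that the further moment is needed at every order from two on. We also show that, for almost every mixture with $k\le d$, the third-order condition of Spectral Experts is unnecessary for identifiability, and we give a counterexample at $k=d+1$.

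## 1. Introduction

Mixtures of linear regressions are often fitted to indicator variables, designed experiments and basis expansions. In these settings the covariate vector $x$ lies on a small algebraic set, which limits what the moments of the response $y$ can reveal.

The Spectral Experts algorithm of Chaganty & Liang (2013) regresses $y,y^2,y^3$ on tensor powers of $x$ and factorizes the fitted tensors. It recovers $k\le d$ linearly independent components if the second-moment matrices $\Sigma_1,\Sigma_2,\Sigma_3$ of these powers are nonsingular. Its authors observe that polynomial features can break this condition, and they argue that higher moments are then unavoidable. Our goal is to determine how many moments are needed, for an arbitrary distribution of $x$.

For nondegenerate designs, this is a question about symmetric tensors, where the Alexander–Hirschowitz theorem says that counting parameters is almost always correct. A degenerate design shows us only a special projection of each tensor, and the plain count can then be far from the truth. We instead count in every subspace of coefficients, which gives a lower bound $r_0(k)$.

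Our main result is that **the number of moments needed is always $r_0(k)$ or $r_0(k)+1$**. It requires no symmetry or irreducibility of the design, and no relation between $k$ and $d$. In the range of Spectral Experts we obtain a sharp threshold: the condition $\Sigma_2\succ0$ guarantees that three moments suffice for $d$ components, and does not guarantee it for $d+1$. The lower bound also limits the dependence of any estimator's sample size on the noise level.

The positive results concern identifiability and sample size for almost every parameter. We do not give an efficient algorithm.

### 1.1. Notation

We write $x^{\otimes p}$ for the $p$-th tensor power of $x$. For spaces of functions $U$ and $A$, the span of the products $ua$ with $u\in U$, $a\in A$ is denoted $UA$. A statement holds for *generic* arguments if it holds outside the zero set of a nonzero polynomial. "Almost every" refers to Lebesgue measure.

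For $\mathcal Y\subseteq\mathbb R^d$, let
$$a_p(\mathcal Y)=\dim\operatorname{span}\{x^{\otimes p}:x\in\mathcal Y\},\qquad H_r(\mathcal Y)=\sum_{p=0}^r a_p(\mathcal Y).$$
Thus $a_0(\mathcal Y)=1$ unless $\mathcal Y$ is empty, and $H_r(\mathcal Y\cup\mathcal Y')\le H_r(\mathcal Y)+H_r(\mathcal Y')$.

## 2. Model

The covariate $x\in\mathbb R^d$ has a known distribution, called the *design*, with support $\mathcal X$ and $\|x\|_2\le R$. The response is
$$y=\langle\beta_h,x\rangle+\epsilon,\qquad h\sim\operatorname{Multinomial}(\pi),$$
where $x,h,\epsilon$ are independent and $\epsilon$ has a known zero-mean law with $|\epsilon|\le S$. The parameters are $\theta=(\pi,B)$, with $B=[\beta_1\mid\cdots\mid\beta_k]$.

Let $\Sigma_p$ be the second-moment matrix of the distinct monomials of degree $p$ in $x$, so that $\operatorname{rank}\Sigma_p=a_p(\mathcal X)$. We always assume $\Sigma_1\succ0$, which is necessary even for one component.

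Since the noise is known, a triangular substitution shows that the expectations $\mathbb E[g(x)y^p]$, for all bounded $g$ and all $p\le r$, carry the same information as the functions
$$x\mapsto\sum_{h=1}^k\pi_h\langle\beta_h,x\rangle^p\quad\text{on }\mathcal X,\qquad p\le r.$$
We call these functions the *first $r$ moments*. A *twin* of $\theta$ is a $k$-component mixture that has the same first $r$ moments and is not a relabeling of $\theta$. We say that $r$ moments *suffice* if almost every $\theta$ has no twin. The *moment order* $r^*(k)$ is the least such $r$.

## 3. Counting moment equations

Let $A_p$ be the space of functions on $\mathcal X$ given by homogeneous polynomials of degree $p$. Its dimension is $a_p(\mathcal X)$. We identify $\beta\in\mathbb R^d$ with the function $\langle\beta,x\rangle\in A_1$, so the $p$-th moment is $\sum_h\pi_h\beta_h^p\in A_p$.

We begin with the plain count. There are $k(d+1)$ unknowns. Including $\sum_h\pi_h=1$, the number of equations is
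$$H_r:=H_r(\mathcal X)=1+\sum_{p=1}^r\operatorname{rank}\Sigma_p .$$
This suggests the condition $k(d+1)\le H_r$.

That condition is far from sufficient. Let $\mathcal X$ consist of a ball in the hyperplane $x_d=0$ together with the point $e_d$. Then $H_3$ is about $d^3/6$. Yet the last coordinates of the $\beta_h$ enter only three equations, so three moments cannot identify four components.

The same obstruction can occur in any subspace $U\subseteq\mathbb R^d$. Moving each $\beta_h$ along $U$ uses $k\dim U$ unknowns, and changes the $p$-th moment only within $UA_{p-1}$. We therefore define
$$\mu_r=\min\left\{\frac{H_r}{d+1},\ \min_{0\ne U\subseteq\mathbb R^d}\frac{\sum_{p=1}^r\dim(UA_{p-1})}{\dim U}\right\},\qquad r_0(k)=\min\{r\ge1:\mu_r\ge k\}.\tag{1}$$
The sequence $\mu_r$ starts at $\mu_1=1$ and increases to infinity.

It is convenient to collect the moments in one polynomial. Introduce a real variable $s$, and let $V_p=\bigoplus_{j=0}^p s^{p-j}A_j$. This is a space of functions on $\mathbb R\times\mathcal X$, and its restriction to $\mathbb R\times\mathcal Y$ has dimension $H_p(\mathcal Y)$. An element *vanishes at $x$* if it vanishes on $\mathbb R\times\{x\}$.

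Put $\ell_\beta=s+\beta$ and $\ell_h=\ell_{\beta_h}$. The first $r$ moments and the total weight are encoded by
$$F_r(\theta)=\sum_{h=1}^k\pi_h\ell_h^r\in V_r .$$
The differential of $F_r$ is $\sum_h\ell_h^{r-1}(\dot\pi_h\ell_h+r\pi_h\dot\beta_h)$. When all weights are nonzero, it agrees up to an invertible change of variables with
$$J_B:V_1^k\to V_r,\qquad (u_1,\dots,u_k)\mapsto\sum_h\ell_h^{r-1}u_h .\tag{2}$$

**Related work.** Hennig (2000) studied identifiability from the whole distribution of $(x,y)$, in terms of coverings of the design by hyperplanes. Later moment methods include those of Wang et al. (2015) and Sedghi et al. (2016). Chen et al. (2020) constructed particular mixtures that agree on $\Omega(k)$ moments. Botosaru & Powell (2026) give rank conditions for identifying the moments of random regression coefficients. In our setting the tensors $\sum_h\pi_h\beta_h^{\otimes p}$ need not be determined by linear equations at all.

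If $\Sigma_r\succ0$, then $F_r$ is a sum of powers of linear forms, and complex identifiability is governed by Alexander & Hirschowitz (1995) and Chiantini et al. (2017). Casarotti & Postinghel (2023) treat one family of projections, sums of powers of forms.

Three general results are closest to ours. Laface et al. (2020) prove nondefectivity for toric varieties after discarding the lattice points on one hyperplane, a loss analogous to our one moment. Blomenhofer & Casarotti (2023) show that parameter counting is correct up to an additive term for invariant varieties in irreducible representations. Alexandr et al. (2023) use counts over subsets of parameters to bound from above the dimensions of moment varieties of product mixtures. A general design has neither toric structure nor an irreducible group action, and we prove that the subspace count nevertheless has a converse.

We borrow several ideas. Lemma 2 is a version of the contact-locus criterion of Chiantini & Ottaviani (2012); see also Massarenti & Mella (2022). Lemma 5 adapts the stationarity argument of Ådlandsvik (1988) and Nenashev (2017), as developed by Blomenhofer & Casarotti. Lemma 3 is an analogue, for arbitrary point sets, of the rank bound of D'Angelo & Lebl (2012) for multiples of a power of a Hermitian form. The ratio (1) is a linear version of Plünnecke's magnification ratio.

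## 4. Theoretical results

Our main result shows that (1) determines the moment order to within one.

**Theorem 1 (Moment order).** *For every design and every $k\ge1$,*
$$r_0(k)\le r^*(k)\le r_0(k)+1 .$$
*More precisely:*

- *(a) If $k>\mu_r$, almost every $\theta$ lies on a smooth curve of mixtures with the same first $r$ moments.*
- *(b) If $r\ge2$ and $k\le\mu_{r-1}$, then $r$ moments suffice.*
- *(c) If $k\le\mu_r-2d$, then $r$ moments suffice.*
- *(d) For every $r\ge2$, some design and some $k$ have $r_0=r$ and $r^*=r+1$. For every $r\ge3$, some design and some $k$ have $r_0=r^*=r$.*

The second result addresses the hypotheses of Spectral Experts directly.

**Theorem 2 (Three moments).** *If $\Sigma_2\succ0$, then three moments suffice for every $k\le d$. This is sharp in three ways:*

- *(a) For each $d\ge2$, there is a design with $\Sigma_2\succ0$ on which three moments do not suffice for $k=d+1$.*
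- *(b) For each $d\ge3$, there are a design with $\Sigma_2\succ0$ and two different mixtures, both with $k=d$ and $B$ invertible, that give the same law of $(x,y)$.*
- *(c) For each $d$, there is a design with $\Sigma_1\succ0$ on which $r^*(k)>k$ for all $k\ge2$.*

So the condition on $\Sigma_3$ can be deleted throughout the range $k\le d$, at the unavoidable price of a null set of parameters.

The sample bound of Chaganty & Liang grows as $S^6$ in the noise level. On a general design, the exponent is governed by the moment order. Let $\Theta$ be the set of mixtures with all $\|\beta_h\|_2\le L$, and measure error by Euclidean distance up to relabeling.

**Theorem 3 (Sample size).** *The following hold with constants $c,C>0$ that depend on the design, $k$, $L$ and $\theta_0$.*

- *(a) Let $S\ge1$. For almost every $\theta_0\in\Theta$, uniformly over a neighborhood of $\theta_0$, moment matching has error at most $\eta$ with probability $1-\delta$ once $n\ge CS^{2r^*}\eta^{-2}\log(2/\delta)$.*
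- *(b) Let the noise density be proportional to $(1-z^2/S^2)_+^{2r^*}$, with $S\ge4LR$. For almost every $\theta_0\in\Theta$ and all small $\eta$, any estimator that has error at most $\eta$ with probability $2/3$ throughout the $4\eta$-neighborhood of $\theta_0$ needs $n\ge cS^{2r_0}\eta^{-2}$.*
- *(c) For the same noise and $L$ large enough, each $\theta_0$ in a set of positive measure has an alternative in $\Theta$, independent of $S$ and not a relabeling, that cannot be distinguished from it with both errors at most $1/3$ unless $n\ge cS^{2r^*}$.*

The passage from moment order to sample size is a known principle (Bandeira et al., 2023; Balanov et al., 2026). Theorem 1 supplies the order. We include a direct proof of Theorem 3 because the noise here has bounded support.

The proofs of the positive statements in Theorems 1 and 2 have two parts. We first reduce identifiability to a system of linear equations. We then show that this system has only the zero solution.

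### 4.1. Identifiability from linear equations

**Lemma 1.** *If $J_B$ is injective for no $B$, then almost every $\theta$ lies on a smooth curve of mixtures with the same first $r$ moments.*

*Proof.* For generic $B$ and positive weights, $dF_r$ has locally constant rank and a nonzero kernel. The constant rank theorem gives a curve in the fiber of $F_r$. The coefficient of $s^r$ keeps the total weight equal to one along it. ∎

To exclude distant twins as well, we add a second-order term to (2). For $r\ge2$, a *relation* at $B$ consists of $v\in A_1$ and linear maps $u_1,\dots,u_k:A_1\to V_1$ such that
$$\ell_k^{r-2}\,v\,w+\sum_{h=1}^k\ell_h^{r-1}u_h(w)=0\qquad\text{for all }w\in A_1.\tag{3}$$
We call $B$ *rigid* if its only relation is zero. Considering $v=0$ shows that $J_B$ is injective when $B$ is rigid.

**Lemma 2.** *If some $B$ is rigid, then $r$ moments suffice.*

The proof is in Appendix B.

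### 4.2. Analysis of relations

Fix $r\ge2$. Choose finitely many nonzero points of $\mathcal X$ whose $p$-th tensor powers have the same span as those of $\mathcal X$, for every $p\le r$. Restricting to these points changes none of the spaces or products in degrees at most $r$. When studying relations, we may thus assume that **$\mathcal X$ is finite and $0\notin\mathcal X$**.

The powers $\ell_\beta^{r-1}$ span a space of dimension $H_{r-1}$. The key estimate says that multiplying them by factors that depend on $\beta$ cannot reduce this dimension, and that a second-order term costs at most one.

**Lemma 3 (Span bound).** *Let $v(\beta)\in A_1$ and $u(\beta;w)\in V_1$ be polynomial in $\beta\in\mathbb R^d$, with $u$ linear in $w\in A_1$. Let $\mathcal Y\subseteq\mathcal X$ contain no point at which all values of both $v$ and $u$ vanish. Then the functions*
$$Q(\beta,w)=\ell_\beta^{r-2}v(\beta)w+\ell_\beta^{r-1}u(\beta;w),$$
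*restricted to $\mathbb R\times\mathcal Y$, span a space of dimension at least $H_{r-1}(\mathcal Y)-1$. If $v=0$, the dimension is at least $H_{r-1}(\mathcal Y)$.*

In a relation, these functions must lie in the space contributed by the other $k-1$ components. This produces a subspace that enters few equations.

**Lemma 4.** *If no $B$ is rigid, there are a nonzero subspace $U\subseteq V_1$ and a set $\mathcal Y\subseteq\mathcal X$ such that $U$ vanishes at every point outside $\mathcal Y$ and*
$$(k-1)\dim U\ge H_{r-1}(\mathcal Y)-1 .\tag{4}$$

Two further arguments give rigidity in other ranges.

**Lemma 5.** *If $k\le\mu_r-2d$, then some $B$ is rigid.*

**Lemma 6.** *If $r=3$, $\Sigma_2\succ0$ and $k\le d$, then some $B$ is rigid.*

Lemmas 3–6 are proved in Appendix A.

### 4.3. Analysis of the noise

**Lemma 7.** *Let $N\ge r\ge1$, let the noise density be proportional to $(1-z^2/S^2)_+^{2N}$, and let $S\ge4LR$. Suppose that $\theta,\theta'\in\Theta$ have the same first $r-1$ moments and that $\theta$ has positive weights. Then the squared Hellinger distance between their laws is at most $C\|\theta-\theta'\|_2^2S^{-2r}$, where $C$ does not depend on $\theta'$ or $S$.*

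This lemma and Theorem 3 are proved in Appendix B.

### 4.4. Synthesis

*Proof of Theorem 1.* For (a), let $U=V_1$ or $U\subseteq A_1$ attain the minimum in (1). Then $\dim(UV_{r-1})=\mu_r\dim U<k\dim U$. Since $J_B$ maps $U^k$ into $UV_{r-1}$, it is never injective, and Lemma 1 applies.

For (b), suppose that no $B$ is rigid, and take $U,\mathcal Y$ from Lemma 4. Elements of $UV_{r-2}$ lie in $V_{r-1}$ and vanish outside $\mathcal Y$. By Lemma 8 in Appendix C and by (4),
$$k\dim U\le\mu_{r-1}\dim U\le\dim(UV_{r-2})\le H_{r-1}(\mathcal Y)\le(k-1)\dim U+1 .$$
Hence $U$ is spanned by a single element $u$. Multiplication by $u$ factors through restriction to $\mathcal Y$. Also $a_{r-1}(\mathcal Y)\ge1$, because $\mathcal Y$ contains a nonzero point. Therefore
$$k\le\dim(uV_{r-2})\le H_{r-2}(\mathcal Y)\le H_{r-1}(\mathcal Y)-1\le k-1,$$
a contradiction. So some $B$ is rigid, and Lemma 2 gives (b).

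Part (c) follows from Lemmas 5 and 2. Part (d) is proved in Section 5.1. ∎

*Proof of Theorem 2.* The positive statement follows from Lemmas 6 and 2. The counterexamples are in Section 5.1. ∎

## 5. Examples

### 5.1. Sharpness

In each of the three families below, an irreducible group preserves the homogeneous equations of the design. The groups are $GL_d$, the symmetric group $S_{d+1}$, and the signed permutations, respectively. Lemma 8 then gives $\mu_r=H_r/(d+1)$.

We also use the following consequence of the inverse function theorem.

> (∗) Suppose $k(d+1)=H_r$. If $\theta,\theta'$ are twins with positive weights and $J_B,J_{B'}$ are injective, then every mixture near $\theta$ has a twin near $\theta'$. So $r$ moments do not suffice.

**Full support.** Let $\mathcal X$ be a ball, so that $\mu_r=\binom{d+r}{r}/(d+1)$. For $d\ge2$ and $k=2$ we have $r_0=2$. At order two, $J_B$ annihilates $(\ell_2,-\ell_1)$, so $r^*=3$.

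For fixed $r\ge3$ and large $d$, the integer $k=\lfloor\mu_r\rfloor-2d$ exceeds $\mu_{r-1}$. Theorem 1(c) then gives $r_0=r^*=r$.

**Pairwise comparisons.** Let $d\ge2$, and identify $\mathbb R^d$ with the vectors in $\mathbb R^{d+1}$ whose coordinates sum to zero. Let $x$ be uniform on the $\binom{d+1}2$ vectors $e_i-e_j$ with $i<j$. Their tensor squares are independent, since each has its own off-diagonal entry. Hence $\Sigma_2\succ0$.

Take $k=d+1$ and uniform weights. Let $\beta_h$ be the orthogonal projection of $e_h$, and put $\beta_h'=-\beta_h$. These mixtures differ because $d\ge2$. At every design point, both give the multiset of means $\{1,-1,0,\dots,0\}$, so they have the same law.

Consider the image of $J_B$ at order three. The derivative $\partial_s$ maps it onto $\sum_h\ell_hV_1=V_2$, which has dimension $\binom{d+2}2$. The image also contains the elements
$$(\beta_i-\beta_j)^3=\ell_i^2(\ell_i-3\ell_j)+\ell_j^2(3\ell_i-\ell_j),\tag{5}$$
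which $\partial_s$ annihilates. Their matrix of values on the design is $(\langle x,x'\rangle^3)_{x,x'\in\mathcal X}$. The Gram matrix $G$ of the design has diagonal entries $2$ and other entries in $\{0,\pm1\}$, so this matrix equals $G+6I\succ0$.

Thus $J_B$ has rank $\binom{d+2}2+\binom{d+1}2=(d+1)^2=H_3$, and so does $J_{B'}$. By (∗), three moments do not suffice. This proves Theorem 2(a). Since $\mu_2<k=\mu_3$, it also gives $r_0=3$ and $r^*=4$.

For Theorem 2(b), take this example in dimension $d-1$. Append an independent covariate uniform on $\{0,1,2\}$, with coefficient $1$ in every component. Both coefficient matrices become invertible, and the two laws still agree. A quadratic form vanishing on the new design is a polynomial in the new covariate with three roots at each old design point. Its three coefficients vanish on the old design and so are zero. Hence $\Sigma_2\succ0$.

**One categorical covariate.** Let $\mathcal X=\{e_1,\dots,e_d\}$, so that $\mu_r=(rd+1)/(d+1)$. Then $\mu_k<k$ for $k\ge2$, which proves Theorem 2(c).

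Given $r\ge4$, take $d=r-2$ and $k=r-1$. Then $k(d+1)=H_r$ and $r_0=r$. If $J_B$ is never injective, $r$ moments do not suffice by Lemma 1. Otherwise, take uniform weights and generic $B$, and obtain $B'$ by exchanging the first coordinates of $\beta_1$ and $\beta_2$. This is the familiar ambiguity in matching labels across design points (Hennig, 2000). The two mixtures are twins, and (∗) applies. In either case $r^*=r+1$, which completes Theorem 1(d).

### 5.2. Common designs

**Binary covariates.** For $\mathcal X=\{\pm1\}^d$, the ranks of $\Sigma_2$ and $\Sigma_3$ are $1+\binom d2$ and $d+\binom d3$. Both matrices are singular for $d\ge2$. Lemma 8 gives $\mu_3=2+d(d-1)/6$, so the largest $k$ for which three moments suffice is $d^2/6+O(d)$.

**Analytic features.** For these designs, the ranks of the $\Sigma_p$ alone determine the moment order to within one.

**Corollary 1.** *Let $x=\varphi(t)$, where $\varphi$ is real analytic on a connected open subset of $\mathbb R^b$ and $t$ has a density. Then $r$ moments suffice if $(k-1)(d+1)+2\le H_{r-1}$. Consequently, if $r_1$ is the least $r$ with $H_r\ge k(d+1)$, then $r_1\le r^*(k)\le r_1+1$.*

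*Proof.* By analyticity, products of nonzero elements of the spaces $V_p$ are nonzero. Suppose that no $B$ is rigid, and take $0\ne u\in U$ in Lemma 4. Then $H_{r-1}=\dim(uV_{r-1})\le H_{r-1}(\mathcal Y)$, and (4) contradicts the hypothesis. Lemma 2 gives the first claim, and hence $r^*\le r_1+1$. The lower bound follows from $r_1\le r_0$. ∎

For $x=(t,\dots,t^d)$ with $d\ge2$, we have $\operatorname{rank}\Sigma_p=p(d-1)+1$, and so
$$r^*(k)=\sqrt{2k(d+1)/(d-1)}+O(1).$$
Chaganty & Liang argue that this design needs $k/2$ moments. Their count pools equations that come from different powers of $y$, and its conclusion does not hold for almost every parameter when $k$ is large.

Their experiments use $x=(1,t,t^4,t^7)$. Since $t\cdot t^7=t^4\cdot t^4$, the matrix $\Sigma_2$ has rank $9$ rather than $10$, so this design falls outside their theorem. Here $H_2=14$, and Corollary 1 shows that three moments still suffice for $k\le3$.

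## 6. Conclusion

We have shown that a count of equations over subspaces determines the moment order of a mixture of linear regressions to within one, for every design, and that the count can be off by one at every order from two on. For three moments and $k\le d$, nonsingularity of $\Sigma_2$ is enough for almost every mixture. Whether polynomial-time estimators can reach these thresholds remains open.

## A. Proofs: Relations

Throughout this section, $\mathcal X$ is finite and $0\notin\mathcal X$.

### A.1. Proof of Lemma 3

Let $\mathcal Y_1$ be the set of $x\in\mathcal Y$ for which the polynomial $\beta\mapsto v(\beta)(x)$ is nonzero. For each $x\in\mathcal Y$, expand in powers of $\ell=s+\langle\beta,x\rangle$:
$$Q(\beta,w)(s,x)=\alpha_x(\beta;w)\,\ell^{m_x}+(\text{higher powers of }\ell),\qquad\alpha_x\not\equiv0 .$$
All coefficients are polynomial in $\beta$ and linear in $w$. For $x\in\mathcal Y_1$, we have $m_x=r-2$ and $\alpha_x=v(\beta)(x)\langle w,x\rangle$. For the other points of $\mathcal Y$, we have $m_x\in\{r-1,r\}$.

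Choose $\beta_0$ such that every linear form $\alpha_x(\beta_0;\cdot)$ is nonzero. For $0\le j\le m_x$, let $\lambda_{x,j}(f)$ be the coefficient of $(s+\langle\beta_0,x\rangle)^{m_x-j}$ when $f(s,x)$ is expanded in powers of $s+\langle\beta_0,x\rangle$. By the binomial theorem,
$$\lambda_{x,j}\big(Q(\beta_0+z,w)\big)=\binom{m_x}{j}\langle z,x\rangle^j\alpha_x(\beta_0;w)+(\text{terms of degree}>j\text{ in }z).\tag{6}$$

Let $\mathcal P$ be the space of polynomials $(z,w)\mapsto\lambda(Q(\beta_0+z,w))$, where $\lambda$ ranges over the linear functionals on the restriction of $V_r$ to $\mathbb R\times\mathcal Y$. Row rank equals column rank, so $\dim\mathcal P$ is the dimension we want. Let $D_j$ consist of the parts of degree $j$ in $z$ of those members of $\mathcal P$ that have no terms of lower degree. Then $\dim\mathcal P=\sum_j\dim D_j$.

By (6), $D_j$ contains $x^{\otimes j}\otimes\alpha_x(\beta_0;\cdot)$ whenever $j\le m_x$. Put $Z_j=\operatorname{span}\{x^{\otimes j}:x\in\mathcal Y_1\}$.

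- For $j\le r-2$, the points of $\mathcal Y_1$ contribute the tensors $x^{\otimes(j+1)}$. These span a subspace of $Z_j\otimes\mathbb R^d$ of dimension $a_{j+1}(\mathcal Y_1)$.
- For $j\le r-1$, choose $a_j(\mathcal Y)-a_j(\mathcal Y_1)$ points of $\mathcal Y\setminus\mathcal Y_1$ whose $j$-th powers are independent modulo $Z_j$. Their contributions are independent modulo $Z_j\otimes\mathbb R^d$.

Summing over $j$ gives
$$\dim\mathcal P\ge\sum_{j=1}^{r-1}a_j(\mathcal Y_1)+H_{r-1}(\mathcal Y)-H_{r-1}(\mathcal Y_1)=H_{r-1}(\mathcal Y)-a_0(\mathcal Y_1).$$
Finally, $a_0(\mathcal Y_1)\le1$, and $a_0(\mathcal Y_1)=0$ if $v=0$. ∎

### A.2. Proof of Lemma 4

Equation (3) is a homogeneous linear system whose coefficients are polynomials in $B$. If no $B$ is rigid, the system has a nonzero solution over the field of rational functions in $B$, and hence a nonzero polynomial solution. Let $\mathcal M$ be the real vector space of all polynomial solutions. It is invariant under relabeling the indices $1,\dots,k-1$.

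**Step 1: The subspace.** Let $U\subseteq V_1$ be the span of all values $u_h(B;w)$, over all $h,B,w$ and all solutions in $\mathcal M$. If all the $u_h$ of a solution vanish, then taking $w=v$ in (3) gives $v=0$. Hence $U\ne0$.

Define three disjoint subsets of $\mathcal X$:

- $\mathcal Y_1$ consists of the points at which $v$ does not vanish identically, for some solution.
- $\mathcal Y_2$ consists of the remaining points at which $u_k$ does not vanish identically, for some solution.
- $\mathcal Y_3$ consists of the remaining points at which some $u_h$ with $h<k$ does not vanish identically, for some solution. By relabeling, we can always take $h=1$.

Then $U$ vanishes outside $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2\cup\mathcal Y_3$.

A real vector space is not a finite union of proper subspaces. So a single solution has $v$, $u_k$ and $u_1$ not identically zero at every point of $\mathcal Y_1$, $\mathcal Y_2$ and $\mathcal Y_3$, respectively. Fix this solution, and fix $B$ at which these finitely many nonvanishing conditions hold. Put
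$$W=\sum_{h<k}\ell_h^{r-1}U,\qquad\text{so that}\qquad\dim W\le(k-1)\dim U .$$

**Step 2: Moving the last component.** Vary $\beta_k$ and $w$, keeping the other columns fixed. By (3), the functions $\ell_k^{r-2}vw+\ell_k^{r-1}u_k(w)$ all lie in $W$. They vanish on $\mathcal Y_3$. By Lemma 3, the kernel of the restriction of $W$ to $\mathbb R\times\mathcal Y_3$ has dimension at least $H_{r-1}(\mathcal Y_1\cup\mathcal Y_2)-1$.

**Step 3: Moving the first component.** Suppose $\mathcal Y_3$ is nonempty. On it, (3) reads
$$\ell_1^{r-1}u_1(w)=-\sum_{1<h<k}\ell_h^{r-1}u_h(w).$$
Vary $\beta_1$ and $w$, keeping the other columns fixed. The right side stays in the restriction of $W$. By Lemma 3 with $v=0$, that restriction has dimension at least $H_{r-1}(\mathcal Y_3)$.

Adding the dimensions of the kernel and the image,
$$\dim W\ge H_{r-1}(\mathcal Y_1\cup\mathcal Y_2)-1+H_{r-1}(\mathcal Y_3)\ge H_{r-1}(\mathcal Y)-1 .\qquad∎$$

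### A.3. Proof of Lemma 5

The hypothesis forces $r\ge2$. Write $T(\beta)=\ell_\beta^{r-1}V_1$. We use the *shifts* $s\mapsto s+\gamma$, for $\gamma\in A_1$, and the *dilation* $s\mapsto2s$. These substitutions are invertible, preserve products and fix $A_1$ pointwise. They send $T(\beta)$ to $T(\beta+\gamma)$ and $T(\beta/2)$, respectively. By polarization, the powers $\ell_\beta^p$ span $V_p$ as $\beta$ ranges over any dense set.

**Step 1: First-order relations.** Define
$$K_m(\beta_1,\dots,\beta_m)=\{u\in V_1:s^{r-1}u\in T(\beta_1)+\dots+T(\beta_m)\},$$
and let $\kappa_m$ be its dimension for generic arguments. The sequence $\kappa_m$ is nondecreasing and at most $d+1$. We claim that
$$\kappa_m=\kappa_{m+1}>0\quad\Longrightarrow\quad m\ge\mu_r .\tag{7}$$

Under the hypothesis of (7), deleting any one of $m+1$ generic arguments leaves $K_{m+1}$ unchanged. Exchanging arguments one at a time shows that $K_m$ equals a fixed subspace $K$ for generic arguments. The dilation preserves $K$, so either $s\in K$ or $K\subseteq A_1$. For generic $\beta_0,\dots,\beta_m$, the space
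$$\{u:\ell_0^{r-1}u\in T(\beta_1)+\dots+T(\beta_m)\}$$
is the shift of $K$ by $\beta_0$.

If $s\in K$, then $\ell_0^r\in T(\beta_1)+\dots+T(\beta_m)$. Varying $\beta_0$ gives $H_r\le m(d+1)$, so $m\ge\mu_r$.

If $K\subseteq A_1$, then shifts fix $K$. Each $u_0\in K$ occurs in an identity $\sum_{h=0}^m\ell_h^{r-1}u_h=0$. By symmetry among the $m+1$ generic points, every $u_h$ in this identity lies in $K$. Thus
$$\ell_0^{r-1}K\subseteq\sum_{h=1}^m\ell_h^{r-1}K .$$
Varying $\beta_0$ gives $\dim(KV_{r-1})\le m\dim K$, so again $m\ge\mu_r$. This proves (7).

Suppose $\kappa_{k+d-1}>0$. The $d+1$ integers $m=k+d-1,\dots,k+2d-1$ are all smaller than $\mu_r$, so (7) gives $\kappa_{k+2d}\ge d+2$, which is impossible. Hence $\kappa_{k+d-1}=0$. By shifting and symmetry, the map (2) is injective for up to $k+d$ generic columns.

**Step 2: Second-order relations.** Define
$$G_m=\{v\in A_1:\ell_0^{r-2}vA_1\subseteq T(\beta_0)+\dots+T(\beta_m)\},$$
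and let $g_m\le d$ be its generic dimension. This sequence is also nondecreasing.

Suppose that $g_m=g_{m+1}$ and $m+2\le k+d$. Deleting any one of the generic points $\beta_1,\dots,\beta_{m+1}$ leaves $G_{m+1}$ unchanged. By Step 1, the sum of the $m+2$ spaces $T(\beta_h)$ is direct. So for $v\in G_{m+1}$, the element $\ell_0^{r-2}v^2$ has no component in any $T(\beta_h)$ with $h\ge1$. It follows that $v^2=\ell_0u$ for some $u\in V_1$. Evaluating at $s=-\langle\beta_0,x\rangle$ gives $v=0$.

If $g_{k-1}>0$, the sequence therefore increases strictly at each of the $d$ steps $m=k-1,\dots,k+d-2$. This would give $g_{k+d-1}\ge d+1$. Hence $g_{k-1}=0$.

For generic $B$, any relation (3) thus has $v=0$, and Step 1 gives $u_h=0$ for all $h$. ∎

### A.4. Proof of Lemma 6

It is enough to treat $k=d$, since the last $k$ columns of a rigid matrix form a rigid matrix.

Choose $w\in A_1$ with no zero on $\mathcal X$, and complete it to a basis $z_1,\dots,z_{d-1},w$. Rescaling design points preserves all linear dependences among forms of equal degree, so we may assume that $w=1$ on $\mathcal X$. Since $\Sigma_2\succ0$, the $\binom{d+1}2$ functions
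$$1,\qquad z_i\ \ (i<d),\qquad z_iz_j\ \ (i\le j<d)\tag{8}$$
are independent. Put $z_d=0$, $c_i=d-i$ and $\beta_i=z_i+tc_iw$, where $t$ is large. In particular $\beta_d=0$ and $\ell_d=s$.

**Step 1: Independent cubics.** We claim that the $\binom{d+1}2-1$ cubics
$$\beta_i^2w\ \ (i<d),\qquad(\beta_i-\beta_j)^3\ \ (i<j\le d)\tag{9}$$
are independent on $\mathcal X$. Let $E_t$ be the span of these cubics and the constant function.

For $i<d$, put $q_i=z_i^2/(2c_i)$. Then $E_t$ contains
$$P_i=\frac{\beta_i^2-t^2c_i^2}{2tc_i}=z_i+\frac{q_i}t .$$
Set $q_d=P_d=0$. For $i<j\le d$ and $c=c_i-c_j$, the space $E_t$ also contains
$$\frac{(\beta_i-\beta_j)^3-t^3c^3-3t^2c^2(P_i-P_j)}{3tc}=(z_i-z_j)^2-c(q_i-q_j)+\frac{(z_i-z_j)^3}{3tc}.$$

As $t\to\infty$, $P_i$ tends to $z_i$. The last expression tends to $z_i^2/2$ if $j=d$, and to $-2z_iz_j$ plus a combination of $z_i^2$ and $z_j^2$ if $j<d$. Together with $1$, these limits form a basis of the span of (8). So $\dim E_t=\binom{d+1}2$ for large $t$, which proves the claim. Fix such a $t$.

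**Step 2: Rigidity.** Consider the linear map
$$\Lambda_w:A_1\times V_1^d\to V_3,\qquad(v,u_1,\dots,u_d)\mapsto svw+\sum_h\ell_h^2u_h ,$$
whose domain has dimension $d^2+2d$. Let $I$ be its image.

The space $\partial_sI$ contains $w^2$ and every $\ell_hV_1$. Since $\ell_1,\dots,\ell_d,w$ is a basis of $V_1$, we get $\partial_sI=V_2$. The kernel of $\partial_s$ on $I$ contains the cubics (9), by (5) and the identity $\beta_i^2w=\ell_i^2w-2s\beta_iw-\ell_d^2w$. Therefore
$$\dim I\ge\binom{d+2}2+\binom{d+1}2-1=d^2+2d .$$

So $\Lambda_w$ is injective. With $B$ fixed, $\Lambda_{w'}$ is also injective for all $w'$ near $w$. Any relation then has $v=0$ and $u_h(w')=0$ on an open set of $w'$, and so is zero. ∎

## B. Proofs: Identifiability and estimation

### B.1. Proof of Lemma 2

Rigidity is a full-rank condition on a matrix of polynomials. So for generic $B$, every relabeling of $B$ is rigid. Let $\Omega$ be the open dense set of such $B$. Their columns are distinct, since $J_B$ is injective.

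Allow arbitrary real weights. The parameters that have a twin form a semialgebraic set that is invariant under positive scaling of $\pi$. It suffices to show that this set has empty interior.

Suppose otherwise. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^2$ on a smaller open set (van den Dries, 1998, Chapters 6 and 7). Hence there is a $C^2$ map $\Psi:\theta\mapsto\theta'=(\pi',B')$ that assigns a twin to each point of an open box. We may assume that $B\in\Omega$ and that all $\pi_h\ne0$ on this box.

Differentiating $F_r\circ\Psi=F_r$ shows that $d\Psi$ is invertible and that $dF_r$ is injective at $\theta'$, with the same image as at $\theta$. So all $\pi_j'\ne0$ and $\operatorname{im}J_{B'}=\operatorname{im}J_B$. Since $\Psi$ is a local diffeomorphism, we can shrink the box so that $B'\in\Omega$ as well.

**Step 1: Varying the weights.** For $w\in A_1$, the element $(\ell_j')^{r-1}w$ lies in $\operatorname{im}J_B$, which does not depend on $\pi$. Differentiating in $\pi_i$ gives
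$$(\ell_j')^{r-2}\,\frac{\partial\beta_j'}{\partial\pi_i}\,w\in\operatorname{im}J_{B'}\qquad\text{for all }w\in A_1 .$$
This is a relation at a relabeling of $B'$, so $\partial\beta_j'/\partial\pi_i=0$. Thus $B'$ depends only on $B$, and the Jacobian $\partial B'/\partial B$ is invertible.

**Step 2: Varying the coefficients.** Differentiate $F_r(\theta)=F_r(\theta')$ in $\pi_i$, and then hold $\pi$ fixed. We obtain
$$\ell_i^r=\sum_jC_{ij}(B)(\ell_j')^r,\qquad C_{ij}=\partial\pi_j'/\partial\pi_i .$$
Let $\partial$ be the derivative in a coordinate of $\beta_m$, for any $m\ne i$. Then
$$0=\sum_j(\ell_j')^{r-1}\big((\partial C_{ij})\ell_j'+rC_{ij}\,\partial\beta_j'\big).$$
Each bracket vanishes because $J_{B'}$ is injective. Its coefficient of $s$ gives $\partial C_{ij}=0$, and hence $C_{ij}\,\partial\beta_j'=0$.

If $C_{ij}\ne0$ for two indices $j$, then $2d$ rows of $\partial B'/\partial B$ are supported on the $d$ columns belonging to $\beta_i$. This contradicts invertibility. So $\ell_i^r=C_{ij}(\ell_j')^r$ for a single $j$, and the coefficients of $s^r$ and $s^{r-1}$ give $\beta_i=\beta_j'$.

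The $\beta_i$ are distinct, so $B'$ is a relabeling of $B$. The powers $\ell_i^r$ are independent, so the weights agree under the same relabeling. Thus $\theta'$ is not a twin, a contradiction. ∎

### B.2. Proof of Lemma 7

Let $\phi(z)\propto(1-z^2)_+^{2N}$ be the density of $\epsilon/S$. Put $\tau=LR/S\le1/4$ and $\Delta=\|\theta-\theta'\|_2$. Given $x$, the density of $y/S$ under $\theta$ is
$$f(z)=\sum_h\pi_h\phi(z-\tau b_h),\qquad b_h=\frac{\langle\beta_h,x\rangle}{LR}\in[-1,1].$$
Define $\tilde f$ and $b_h'$ in the same way from $\theta'$.

First let $|z|\le1-2\tau$. On $[z-\tau,z+\tau]$ we have $\phi\ge c(1-|z|)^{2N}$ and $|\phi^{(r)}|\le C(1-|z|)^{2N-r}$. Let $g(b)$ be $\phi(z-\tau b)$ minus its Taylor polynomial of degree $r-1$ at $b=0$. On $[-1,1]$, both $g$ and its derivative are bounded by $C\tau^r(1-|z|)^{2N-r}$. Since the first $r-1$ moments agree,
$$|f(z)-\tilde f(z)|=\Big|\sum_h\big(\pi_hg(b_h)-\pi_h'g(b_h')\big)\Big|\le C\Delta\tau^r(1-|z|)^{2N-r}.$$
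As $N\ge r$, it follows that $(f^{1/2}-\tilde f^{1/2})^2\le(f-\tilde f)^2/f\le C\Delta^2\tau^{2r}$.

Now let $|z|>1-2\tau$. On $[z-\tau,z+\tau]$, the function $\phi^{1/2}$ is at most $C\tau^N$ and has Lipschitz constant at most $C\tau^{N-1}$. The number $f(z)^{1/2}$ is the Euclidean norm of the vector with entries $\pi_h^{1/2}\phi(z-\tau b_h)^{1/2}$. Also $|\pi_h^{1/2}-(\pi_h')^{1/2}|\le\Delta\pi_h^{-1/2}$. The triangle inequality gives $|f^{1/2}-\tilde f^{1/2}|\le C\Delta\tau^N\le C\Delta\tau^r$.

Both densities vanish outside $[-2,2]$. Integrating over $z$ and $x$ completes the proof. ∎

### B.3. Proof of Theorem 3

**(a)** Let $r=r^*$. Define $P_0=1$ and
$$P_p(y)=y^p-\sum_{j<p}\binom pj\mathbb E[\epsilon^{p-j}]P_j(y).$$
By induction, $\mathbb E[P_p(a+\epsilon)]=a^p$, and $|P_p(y)|\le CS^p$ for every possible response $y$.

The vector $M(\theta)=(\mathbb E[P_p(y)x^{\otimes p}])_{p\le r}$ is a linear function of $F_r(\theta)$ that does not depend on the noise. This linear function is injective, because $f\in A_p$ and $\mathbb E[f(x)x^{\otimes p}]=0$ imply $\mathbb E[f(x)^2]=0$. By Hoeffding's inequality, the empirical version satisfies
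$$\|\hat M-M(\theta)\|\le CS^r\sqrt{\log(2/\delta)/n}$$
with probability $1-\delta$. Let $\hat\theta$ minimize $\|\hat M-M(\cdot)\|$ over $\Theta$. Then $\|M(\hat\theta)-M(\theta)\|$ is at most twice this bound.

Almost every $\theta_0$ has no twin. By Lemma 1, $J_B$ is injective for some $B$, so $dM$ is injective at almost every $\theta_0$. At such a point, $M$ is bi-Lipschitz on a small ball. By compactness, $M$ stays a positive distance from $M(\theta_0)$ outside the relabelings of that ball. Hence
$$\|M(\theta')-M(\theta)\|\ge c\operatorname{dist}(\theta',\theta)$$
for all $\theta'\in\Theta$ and all $\theta$ in a smaller ball. This gives (a).

**(b)** By Theorem 1(a), almost every $\theta_0$ lies on a curve along which the first $r_0-1$ moments are constant. (For $r_0=1$, any curve will do.) For small $\eta$, choose $\theta'$ on this curve at distance $3\eta$ from $\theta_0$. The estimator distinguishes $\theta_0$ from $\theta'$ with both errors at most $1/3$. Such a test requires $n$ times the squared Hellinger distance to be at least an absolute constant. Lemma 7 with $r=r_0$ and $N=r^*$ gives (b).

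**(c)** By the definition of $r^*$, a set of mixtures of positive measure have twins at order $r^*-1$. For large $L$, a set of positive measure in $\Theta$ have such twins in $\Theta$. Apply the same testing bound, using Lemma 7 with $r=N=r^*$. ∎

## C. Basic lemma

We record a standard submodularity argument in the form used above.

**Lemma 8.** *Every subspace $U\subseteq V_1$ satisfies $\dim(UV_{r-1})\ge\mu_r\dim U$. If a group acts linearly and irreducibly on $\mathbb R^d$, and preserves the set of forms of degree at most $r$ that vanish on $\mathcal X$, then $\mu_r=H_r/(d+1)$.*

*Proof.* Let $\mu$ be the minimum of $\dim(UV_{r-1})/\dim U$ over all nonzero $U\subseteq V_1$. Put $f(U)=\dim(UV_{r-1})-\mu\dim U$, so that $f\ge0$. Since $(U\cap U')V_{r-1}\subseteq UV_{r-1}\cap U'V_{r-1}$,
$$f(U+U')+f(U\cap U')\le f(U)+f(U').$$
The zeros of $f$ are thus closed under sums, and there is a largest one, $U_*\ne0$.

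Being unique, $U_*$ is invariant under all shifts $s\mapsto s+\gamma$. If it contains an element with a nonzero coefficient of $s$, it therefore contains $A_1$ and equals $V_1$. Otherwise $U_*\subseteq A_1$. These are the two cases in (1), because $V_1V_{r-1}=V_r$ and
$$UV_{r-1}=\bigoplus_{p=1}^rs^{r-p}\,UA_{p-1}\qquad\text{for }U\subseteq A_1 .$$
Hence $\mu=\mu_r$.

A group as in the statement also preserves $U_*$, so $U_*$ is $A_1$ or $V_1$. The corresponding ratios are $(H_r-1)/d$ and $H_r/(d+1)$. The second is no larger than the first, because $H_r\ge d+1$. ∎
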